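# Mixture-Proof Committee Elections: A Scoring Characterisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Young's theorem says that a single-winner voting rule is a scoring rule exactly when it is anonymous, neutral, consistent and continuous. For committee elections, the analogue is known for rules that rank all committees. In the standard model, where a rule announces only the winning committees, it has remained open outside special subclasses.

We settle this problem. For every ballot format and committee size, the four axioms characterise the scoring rules among all rules that react to support for a single candidate. On approval and ranked ballots, every non-trivial weakly efficient rule satisfying the axioms reacts in this way. This gives exact axiomatisations of approval-based committee (ABC) scoring rules and of committee scoring rules.

The proof has parallels with the credal characterisation of implementable regulations of Singh et al. (2026). Separating closed convex sets yields scores under which every winner is locally optimal, and a mixing attack shows that it is globally optimal. We also show that the characterisation fails when outcomes are rankings of candidates, which refutes a conjecture of Conitzer, Rognlie and Xia (2009).

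## 1 Introduction

Many rules for electing a committee work by adding up points. Each ballot awards a score to each committee, and the committees with the highest total win. Proportional approval voting, Chamberlin–Courant and $k$-Borda are all of this kind. Such rules are *consistent*: if two electorates have winners in common, the merged electorate elects exactly those winners. For a single seat, Young (1975) proved the converse: consistency, symmetry and continuity force a rule to add up points.

For committees, converses were proved by Skowron, Faliszewski and Slinko (2019) for ranked ballots and by Lackner and Skowron (2021) for approval ballots. Both assume that the rule returns a *ranking of all committees* and that every comparison in this ranking is consistent. An ordinary rule says nothing about how two losing committees compare, so these theorems do not apply to it. Dong and Lederer (2024) point out that no full characterisation exists in the standard model, and they characterise two subclasses of approval rules. To our knowledge, the general problem has remained open for both ballot formats.

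Our approach has a parallel in the regulation of AI providers. Singh et al. (2026) show that the sets of distributions which a menu of bets can screen out are exactly the closed convex sets, known as *credal sets*. Their argument has two parts. Separation turns a credal set into linear bets. Conversely, a provider who mixes two distributions defeats any attempt to treat the mixture differently from both.

An electorate is a distribution over ballots, merging electorates is mixing, and a scoring rule is a menu with one bet per committee. Consistency and continuity make the winning set of each committee credal, so each set has a menu of its own. The question is whether *one menu serves all committees at once*. Theorem 3.3 answers it: **a responsive committee rule is neutral, consistent and continuous if and only if it is a scoring rule.**

**Contributions.**

- We prove this characterisation for arbitrary ballots and show that the scores are essentially unique (Theorem 3.3).
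- We axiomatise the full classes of ABC scoring rules and committee scoring rules in the standard model (Theorem 4.4).
- We show that the analogous statement for rules that select rankings of candidates is false whenever there are at least three candidates (Theorem 5.2).

## 2 Preliminaries

**Notation and problem formulation.** Fix a set $\mathcal C$ of $m\ge2$ candidates and a size $1\le k\le m-1$. Let $\mathcal W$ be the set of $k$-element subsets of $\mathcal C$, called *committees*. We write $S+a$ for $S\cup\{a\}$ and $S-a$ for $S\setminus\{a\}$. The *distance* between committees $W$ and $U$ is $|W\setminus U|$, and they are *adjacent* if it equals 1. Let $G$ be the group of permutations of $\mathcal C$, and let $G_W$ and $G_c$ be the stabilisers of a committee $W$ and a candidate $c$.

**Ballot space.** A ballot space is any set $\mathcal Z$ on which $G$ acts by renaming candidates. Examples are non-empty subsets of $\mathcal C$ (*approval ballots*), linear orders (*ranked ballots*) and utility vectors.

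A *profile* is a non-zero, finitely supported vector $x\in\mathbb N^{\mathcal Z}$ of ballot counts, so anonymity is built in. The profile with the single ballot $z$ is $\delta_z$. A *rule* $f$ assigns a non-empty set $f(x)\subseteq\mathcal W$ to each profile. It is *trivial* if $f(x)=\mathcal W$ for all $x$.

### 2.1 Credal Sets and Menus

**Definition 2.1 (Credal set).** For finite $\mathcal Z$, a *credal set* is a closed convex subset of the probability simplex $\Delta(\mathcal Z)$.

A *menu* is a family of payoff functions $\pi:\mathcal Z\to\mathbb R$. We write $\pi\cdot x=\sum_z\pi(z)x(z)$. Theorem 3.5 of Singh et al. (2026) identifies credal sets with the sets of distributions for which no item of some bounded menu is worth more than an entry fee.

We use the separation principle behind that theorem in the following standard form (Rockafellar, 1970, §11). If two convex cones in $\mathbb R^n$ have non-empty, disjoint interiors, then some non-zero linear functional is non-negative on the first and non-positive on the second.

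### 2.2 Axioms for Committee Rules

**Definition 2.2.** A rule $f$ is

- *neutral* if $f(gx)=gf(x)$ for all profiles $x$ and all $g\in G$;
- *consistent* if $f(x+y)=f(x)\cap f(y)$ whenever this intersection is non-empty;
- *continuous* if for all profiles $x,y$ there is an integer $n\ge1$ with $f(nx+y)\subseteq f(x)$.

## 3 Mixture-Proof Committee Rules

**Definition 3.1 (Scoring rule).** A rule $f$ is a *scoring rule* if there is a menu $(\pi_W)_{W\in\mathcal W}$, with $\pi_{gW}(gz)=\pi_W(z)$ for all $g,W,z$, such that
$$f(x)=\arg\max_{W\in\mathcal W}\ \pi_W\cdot x\qquad\text{for every profile }x.$$

**Definition 3.2 (Responsiveness).** A rule $f$ is *responsive* if $f(x)\neq\mathcal W$ for some candidate $c$ and some $G_c$-invariant profile $x$.

Thus one electorate that singles out a candidate, and treats all others alike, must produce something other than a complete tie. For example, it suffices that a single voter approving only $c$ does not leave all committees tied.

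**Theorem 3.3.** *On any ballot space, a responsive rule is neutral, consistent and continuous if and only if it is a scoring rule. Its menu is unique up to transformations $\pi_W\mapsto\kappa\pi_W+\varphi$, where $\kappa>0$ and the function $\varphi$ does not depend on $W$.*

**Interpretation of Theorem 3.3.** The proof, in Appendix A, first separates the winning sets of adjacent committees. Symmetry forces the separating functionals to be differences of scores. Every winner is then optimal under single swaps, but a better committee might still exist further away.

A mixing attack excludes this. Suppose that $W$ wins although $W'$ has a higher score, with the two as close as possible. We add voters until only the committees lying between $W$ and $W'$ can win. We then perturb the electorate in two opposite directions, leaving the scores of $W$ and $W'$ unchanged. In each direction, an intermediate committee overtakes $W$ before it reaches $W'$. At that point only $W'$ can win. The unperturbed electorate is a mixture of the two perturbed ones, so it must elect $W'$ too, which yields a contradiction.

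**Implications of Theorem 3.3.** The winners alone determine how the scores order *all* committees, including the losers. The ranking that earlier characterisations assume can therefore be derived. The ballot format plays no role, so the theorem also covers weak orders, truncated rankings and cardinal ballots.

## 4 Towards the Standard Ballot Formats

On approval ballots, the symmetry in Definition 3.1 means that $\pi_W(A)=s(|A\cap W|,|A|)$. The rule is an *ABC scoring rule* if $s$ can be chosen non-decreasing in its first argument.

On ranked ballots, it means that $\pi_W(z)=s(I)$, where $I$ is the set of positions that $z$ gives to the members of $W$. The rule is a *committee scoring rule* if $s$ can be chosen so that replacing a position in $I$ by a better one never lowers $s$.

Both classes satisfy the following axiom.

**Definition 4.1 (Weak efficiency).** A rule is *weakly efficient* if $W\in f(x)$, $b\in W$ and $a\notin W$ imply $W-b+a\in f(x)$ whenever

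- no voter approves $b$, in the case of approval ballots;
- every voter ranks $a$ above $b$, in the case of ranked ballots.

**Proposition 4.2.** *On approval or ranked ballots, a neutral, consistent, continuous and weakly efficient rule is either trivial or responsive.*

To obtain monotone scores we need a monotonicity axiom. A voter *promotes* $a$ over $b$ by exchanging the two on her ballot. On an approval ballot, $b$ must be approved and $a$ unapproved beforehand. On a ranked ballot, $b$ must be immediately above $a$.

**Definition 4.3 (Candidate monotonicity).** A rule is *candidate monotone* if a candidate who belongs to some winning committee still does so after one voter promotes that candidate.

**Theorem 4.4.** *Consider approval ballots or ranked ballots.*

1. *Every neutral, consistent, continuous and weakly efficient rule is a scoring rule.*
2. *A rule is an ABC scoring rule, respectively a committee scoring rule, if and only if it is neutral, consistent, continuous, weakly efficient and candidate monotone.*

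The proofs are in Appendices B and C.

**Connection to characterisations of particular rules.** Many results identify a rule or a subclass *among* committee scoring rules, such as those of Faliszewski et al. (2019). For fixed $m$ and $k$, Theorem 4.4 allows that standing assumption to be replaced by axioms about winning committees.

## 5 Examples

Two examples mark the limits of the characterisation.

**Weak efficiency does not make scores monotone.** Take approval ballots with $m=4$ and $k=2$. Let
$$s(0,2)=1,\qquad s(1,2)=0,\qquad s(2,2)=2,$$
and give score zero to ballots of every other size.

Suppose nobody approves $b$ and $\{b,c\}$ wins. Let $\{d,e\}$ be the complementary pair, and let $w$ voters cast the ballot $\{d,e\}$. Then $\{b,c\}$ scores $w$ and $\{d,e\}$ scores $2w$, so $w=0$. Since all scores are non-negative, all committees tie. The rule is therefore weakly efficient.

It is non-trivial, so Proposition 4.2 and Theorem 3.3 make its menu essentially unique. Hence it has no monotone representation, and candidate monotonicity cannot be dropped from Theorem 4.4(2).

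**Credal winning sets need not share a menu.** A *preference function* maps profiles of ranked ballots to non-empty sets of rankings of the candidates. Definition 2.2 applies to it verbatim. Conitzer, Rognlie and Xia (2009) conjectured that every neutral, consistent and continuous preference function maximises a sum of scores.

Fix weights $\alpha_1>\dots>\alpha_m$ that are linearly independent over $\mathbb Q$, such as $\alpha_j=e^{-j}$. Let $A_c(x)$ be the total weight of the positions that the voters give to $c$, and let $p_c(x)$ count the first places of $c$. Let $F(x)$ consist of the rankings whose top candidate maximises $A_c(x)$ and whose other candidates follow in weakly decreasing order of $p_c(x)$.

**Lemma 5.1.** *The preference function $F$ is neutral, consistent and continuous.*

**Theorem 5.2.** *For $m\ge3$, there are no vectors $(\pi_\sigma)$, indexed by rankings, such that $F(x)=\arg\max_\sigma\pi_\sigma\cdot x$ for all profiles $x$. Hence the conjecture is false.*

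Both are proved in Appendix D.

## 6 Related Work

**Consistency and scoring.** The single-winner theory is due to Smith (1973) and Young (1975). The passage to rational profiles and convex cones in Lemma A.1 follows Young, who also used separating hyperplanes. Myerson (1995) and Pivato (2013) allow abstract ballots. Myerson's neutrality concerns all permutations of the outcomes, which renaming candidates provides only when $k\in\{1,m-1\}$.

**Committee elections.** Elkind et al. (2017) introduced committee scoring rules and studied their consistency and candidate monotonicity. The closest earlier work is that of Dong and Lederer (2024), who characterise Thiele rules and ballot-size-weighted approval voting. They also start from hyperplanes between adjacent committees and use profiles with prescribed winners. To reach distant committees they assume independence of losers or convexity of the set of winners, which restricts the class of rules. Our mixing argument needs neither assumption.

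**Preference functions.** Young and Levenglick (1978) and Lederer (2024) characterise particular score-based preference functions by consistency together with further axioms. Theorem 5.2 shows that some further axiom is necessary.

**Credal sets and screening.** From Singh et al. (2026) we take the view of a convex region as what a menu screens out; they also use mixtures to expose an inconsistent boundary. Their decision is binary and they do not consider elections.

## 7 Discussion

Young's characterisation extends to committees without any assumption about how losing committees are ranked. Two questions remain open here.

First, we have not shown that responsiveness can be removed from Theorem 3.3. By Proposition 4.2, any exception on approval or ranked ballots would violate weak efficiency.

Second, the counterexample in Theorem 5.2 relies on vote counts being integers, as they are in the conjecture. It does not decide the variant in which consistency is also imposed on electorates with arbitrary real weights.

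# Appendix

## A Proof of Theorem 3.3

A scoring rule is neutral by the symmetry of its menu, and consistent because scores add. It is continuous because a committee that is strictly beaten at $x$ is strictly beaten at $nx+y$ for large $n$.

For the converse, let $f$ be neutral, consistent and continuous. We assume that $\mathcal Z$ is finite until the last step. The group $G$ acts orthogonally on $\mathbb R^{\mathcal Z}$ by permuting coordinates. Section A.1 does not use responsiveness.

### A.1 Winning sets are credal

Let $\mathbf 1$ be the profile containing each ballot once. Neutrality gives $f(\mathbf 1)=\mathcal W$. Consistency gives $f(nx)=f(x)$ and $f(x+\mathbf 1)=f(x)$.

For $x\in\mathbb Q^{\mathcal Z}$, put $f(x)=f(nx+r\mathbf 1)$, where the positive integers $n,r$ make the argument a profile. This is well defined, since any two such profiles have positive integer multiples that differ by an integer multiple of $\mathbf 1$. Using the same $n,r$ for two vectors shows that the extension satisfies all three axioms. It is invariant under positive rational scaling, and $f(0)=\mathcal W$. In particular,
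$$f(x)\cap f(-x)\neq\emptyset\quad\Longrightarrow\quad f(x)=\mathcal W. \tag{1}$$

Let $R_W=\{x\in\mathbb Q^{\mathcal Z}:W\in f(x)\}$, and let $K_W$ be its closure in $\mathbb R^{\mathcal Z}$.

**Lemma A.1.** *The sets $K_W$ are closed convex cones with non-empty interior. They cover $\mathbb R^{\mathcal Z}$, and satisfy $gK_W=K_{gW}$ and $K_W\cap\mathbb Q^{\mathcal Z}=R_W$.*

*Proof.* The set $R_W$ is closed under sums and non-negative rational multiples, so $K_W$ is a convex cone. The finitely many sets $R_W$ cover $\mathbb Q^{\mathcal Z}$, so their closures cover $\mathbb R^{\mathcal Z}$ and one closure has an interior point. Neutrality gives $gK_W=K_{gW}$, so all of them do.

Let $y\in\operatorname{int}K_W$ be rational. It is interior to a full-dimensional simplex with vertices in $K_W$, and after a small perturbation these vertices lie in $R_W$. The barycentric coordinates of $y$ are then positive rationals, so $y\in R_W$.

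Now let $x\in K_W$ be rational, and take such a $y$. For every $n$, the point $nx+y$ is rational and interior to $K_W$, so $W\in f(nx+y)$. Continuity gives $W\in f(x)$. ∎

Thus $K_W\cap\Delta(\mathcal Z)$ is a credal set whose rational points are the electorates that elect $W$. Call a vector *null* if it lies in $L=\bigcap_WK_W$. By consistency, adding a rational null vector does not change $f$.

**Lemma A.2.** *The set $L$ is a linear subspace containing every $G$-invariant vector. It also contains every vector $u$ that changes sign under all three transpositions of some triple of candidates.*

*Proof.* A $G$-invariant vector lies in one cone $K_W$, and hence in all. The set $L$ is a $G$-invariant convex cone. For $x\in L$,
$$-x=\sum_{g\ne\mathrm{id}}gx+\Big(-\sum_{g\in G}gx\Big)\in L,$$
because the last term is $G$-invariant. So $L$ is a subspace.

Consider the $G$-invariant subspace
$$N=\Big\{v:\ \sum_{g\in G_W}gv=0\ \text{ for every }W\in\mathcal W\Big\}.$$
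Among any three candidates, two are both inside or both outside $W$. So every $G_W$ contains a transposition that changes the sign of $u$, which gives $u\in N$.

The closed convex cones $K_W\cap N$ cover $N$ and are permuted transitively. Each therefore has non-empty interior relative to $N$. This interior is convex and $G_W$-invariant, so it contains the $G_W$-average of any of its points, which is $0$. A cone with $0$ in its interior is the whole space. Hence $N\subseteq K_W$ for every $W$. ∎

### A.2 Electorates with prescribed winners

From now on, $f$ is responsive. Let $x$ be $G_c$-invariant with $f(x)\ne\mathcal W$. The group $G_c$ has two orbits on $\mathcal W$: the committees containing $c$ and those omitting it. The sets $f(x)$ and $f(-x)$ are non-empty unions of orbits, and they are disjoint by (1). So one of $\pm x$, which we call $e_c$, satisfies
$$f(e_c)=\{W:c\in W\},\qquad f(-e_c)=\{W:c\notin W\}.$$
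Setting $e_{gc}=ge_c$ defines such a vector for every candidate.

For disjoint sets $S,T\subseteq\mathcal C$ with $|S|\le k\le m-|T|$, put
$$q_{S,T}=\sum_{c\in S}e_c-\sum_{c\in T}e_c.$$
Consistency gives
$$f(q_{S,T})=\{U\in\mathcal W:\ S\subseteq U,\ U\cap T=\emptyset\}. \tag{2}$$
In particular, $q_W:=q_{W,\emptyset}$ elects only $W$.

**Lemma A.3.** *We have $q_W\in\operatorname{int}K_W$, and $\operatorname{int}K_W\cap K_U=\emptyset$ whenever $U\ne W$.*

*Proof.* The complement of $\bigcup_{U\ne W}K_U$ is open, contains $q_W$ and is contained in $K_W$. This proves the first claim.

Suppose that $\operatorname{int}K_W$ meets $K_U$. Since $K_U$ is the closure of its interior, the two interiors share a rational point $y$. For small rational $\varepsilon>0$ we have $y-\varepsilon q_W\in K_W$. Hence
$$f(y)=f(y-\varepsilon q_W)\cap f(\varepsilon q_W)=\{W\},$$
which contradicts $y\in K_U$. ∎

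### A.3 Scores from separation

**Lemma A.4.** *There is a menu with $\pi_{gW}=g\pi_W$ and the following properties.*

*(a) If $x\in K_W$ and $U$ is adjacent to $W$, then $\pi_W\cdot x\ge\pi_U\cdot x$.*

*(b) There is a constant $\beta$ such that $\pi_W\cdot e_c=\beta+\mathbb 1[c\in W]$ for all $W$ and $c$.*

*Proof.* **Separation.** Fix adjacent committees $W_0,U_0$. By Lemma A.3, some non-zero functional $\nu$ is non-negative on $K_{W_0}$ and non-positive on $K_{U_0}$. For adjacent $W,U$, define
$$\nu_{WU}=\sum_{g:\,(gW_0,gU_0)=(W,U)}g\nu\ -\sum_{g:\,(gW_0,gU_0)=(U,W)}g\nu .$$
Both sums are non-empty because $G$ is transitive on ordered adjacent pairs. By construction, $\nu_{UW}=-\nu_{WU}$ and $g\nu_{WU}=\nu_{gW,gU}$.

Each signed summand is a non-zero functional that is non-negative on $K_W$. So $\nu_{WU}$ is non-negative on $K_W$ and positive on its interior. It is likewise non-positive on $K_U$, and therefore orthogonal to $L$.

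**Triangles.** Three pairwise adjacent committees $W_1,W_2,W_3$ have the form $S+a,S+b,S+c$ or the form $S-a,S-b,S-c$. Each transposition of $\{a,b,c\}$ exchanges two of them and fixes the third. It therefore changes the sign of
$$u=\nu_{W_1W_2}+\nu_{W_2W_3}+\nu_{W_3W_1}.$$
Lemma A.2 gives $u\in L$. Since $u$ is also orthogonal to $L$, we have $u=0$.

**A potential.** We claim that any antisymmetric function on adjacent pairs that sums to zero around triangles has the form $\nu_{WU}=\pi_W-\pi_U$. Induct on the number of candidates, starting from $m=k$, where there is one committee.

For $m>k$, pick a candidate $c$. By induction, $\pi$ can be defined on the committees omitting $c$. For $W=S+c$, put
$$\pi_W=\pi_{S+a}+\nu_{W,S+a},\qquad a\notin W.$$
The triangle $S+c,S+a,S+b$ shows that this does not depend on $a$. The required identity now holds for every adjacent pair in which at most one committee contains $c$. Adjacent committees $S+c$ and $S'+c$ form a triangle with $S\cup S'$, which omits $c$, so the identity holds for them too. This proves the claim.

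The adjacency graph is connected, so the normalisation $\sum_W\pi_W=0$ makes the potential unique. The symmetry of $\nu$ then gives $\pi_{gW}=g\pi_W$, and (a) holds.

**Scaling.** By symmetry, $\pi_W\cdot e_c=\beta+\gamma\,\mathbb 1[c\in W]$ for constants $\beta,\gamma$. For $U$ adjacent to $W$, we have $\gamma=\nu_{WU}\cdot q_W>0$, since $q_W\in\operatorname{int}K_W$. Dividing the menu by $\gamma$ gives (b). ∎

### A.4 The mixing attack

**Lemma A.5.** *If $x\in K_W$, then $\pi_W\cdot x\ge\pi_{W'}\cdot x$ for every committee $W'$.*

*Proof.* We use induction on the distance $d$ between $W$ and $W'$. The case $d=1$ is Lemma A.4(a). Let $d\ge2$, and assume the claim for all pairs at smaller distance.

Suppose it fails for $W,W'$. Since $K_W$ is the closure of its interior, there is $x\in\operatorname{int}K_W$ with
$$\eta:=\pi_{W'}\cdot x-\pi_W\cdot x>0.$$

**Restricting the contest.** Put
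$$\mathcal N=\{U\in\mathcal W:\ W\cap W'\subseteq U\subseteq W\cup W'\},\qquad \mathcal N^\circ=\mathcal N\setminus\{W,W'\}.$$
Every member of $\mathcal N^\circ$ is at distance less than $d$ from both $W$ and $W'$.

Let $q=q_{S,T}$ with $S=W\cap W'$ and $T=\mathcal C\setminus(W\cup W')$. By (2) and Lemma A.1, $q\in K_U$ exactly when $U\in\mathcal N$. By Lemma A.4(b), all members of $\mathcal N$ have the same score at $q$.

**Two perturbations.** Choose distinct $a,a'\in W\setminus W'$ and any $b\in W'\setminus W$, and put $y=e_a-e_{a'}$. By Lemma A.4(b), both $W$ and $W'$ score $0$ at $y$. The committees $W-a'+b$ and $W-a+b$ belong to $\mathcal N^\circ$ and score $1$ and $-1$ respectively. Hence the continuous function
$$M(t)=\max_{U\in\mathcal N^\circ}\pi_U\cdot(x+ty)$$
tends to $+\infty$ as $t\to\pm\infty$. The induction hypothesis gives $M(0)\le\pi_W\cdot x$. So there are $t_-<0<t_+$ with
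$$M(t_\pm)=\pi_W\cdot x+\eta/2 .$$

Put $x_\pm=x+t_\pm y+\lambda q$. As $\lambda\to\infty$, we have $x_\pm/\lambda\to q$. The cones are closed, so we can fix $\lambda>0$ such that neither $x_+$ nor $x_-$ lies in any $K_U$ with $U\notin\mathcal N$.

At both points,
$$\pi_W\cdot x_\pm\ <\ \max_{U\in\mathcal N^\circ}\pi_U\cdot x_\pm\ <\ \pi_{W'}\cdot x_\pm .$$
By the induction hypothesis, the first inequality excludes $K_W$, and the second excludes every $K_U$ with $U\in\mathcal N^\circ$. The cones cover the space, so $x_+,x_-\in K_{W'}$.

**The mixture.** The point $x+\lambda q$ is a convex combination of $x_+$ and $x_-$, so it lies in $K_{W'}$. It also lies in $\operatorname{int}K_W$, because $x\in\operatorname{int}K_W$ and $q\in K_W$. This contradicts Lemma A.3. ∎

### Completing the Proof of Theorem 3.3

**Representation.** By Lemma A.5, every winner maximises the score. Conversely, let $W$ maximise the score at $x$. Since $\pi_U\cdot q_W=k\beta+|U\cap W|$, the committee $W$ is the unique maximiser at $x+\varepsilon q_W$ for every $\varepsilon>0$. This point lies in some cone, which must be $K_W$ by Lemma A.5. Letting $\varepsilon\to0$ gives $x\in K_W$. By Lemma A.1, $f$ is the scoring rule with menu $\pi$.

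**Uniqueness.** Let $\pi'$ be another menu for $f$ as in Definition 3.1. All committees have the same $\pi'$-score at $\mathbf 1$, so $\pi'$ represents $f$ on $\mathbb Q^{\mathcal Z}$. By taking limits, $\pi'_W$ is maximal on $K_W$.

Let $W,U$ be adjacent, and use (2) to choose $q$ with $f(q)=\{W,U\}$. If $(\pi_W-\pi_U)\cdot x\ge0$, then $x+\lambda q\in K_W$ for large $\lambda$, and so $(\pi'_W-\pi'_U)\cdot x\ge0$. Hence
$$\pi'_W-\pi'_U=\kappa(\pi_W-\pi_U)\qquad\text{for some }\kappa\ge0 .$$
By symmetry, $\kappa$ is the same for all adjacent pairs. By connectedness, $\pi'_W-\kappa\pi_W$ does not depend on $W$. Finally, $\kappa>0$ because $f$ is non-trivial.

**Infinite ballot spaces.** Fix a profile $x^*$ witnessing responsiveness. Every finite set of ballots lies in a finite $G$-invariant set that contains the support of $x^*$. On each such set, $f$ has exactly one menu for which $\sum_W\pi_W=0$ and the highest and lowest scores at $x^*$ differ by 1. By uniqueness, these menus are compatible under restriction. Together they define a menu on all of $\mathcal Z$, unique up to the stated transformations. ∎

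## B Proof of Proposition 4.2

Suppose that $f$ is not responsive. Then every rational $G_c$-invariant vector is null. We show that $f(\delta_z)$ meets $f(-\delta_z)$ for every ballot $z$. By (1), this gives $f(\delta_z)=\mathcal W$, and consistency then makes $f$ trivial.

**Approval ballots.** Fix a ballot $A$. For $b\notin A$, let $h_b$ contain one copy of every ballot omitting $b$. It is $G_b$-invariant, and hence null. So $2h_b-\delta_A$ is a profile in which nobody approves $b$, and its winners are $f(-\delta_A)$.

By weak efficiency, both $f(\delta_A)$ and $f(-\delta_A)$ are closed under replacing a member outside $A$ by any non-member. Each therefore contains a committee with $|W\cap A|=\min(k,|A|)$. These committees form a single orbit under the stabiliser of $A$. By neutrality, both sets contain all of them.

**Ranked ballots.** Let $h_{ab}$ contain one copy of every ranking with $a$ above $b$. Put
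$$u_{ab}=h_{ab}-h_{ba},\qquad u_{aa}=0,\qquad r_a=\sum_cu_{ac}.$$
The vector $r_a$ is $G_a$-invariant, and hence null. The vector $u_{ab}+u_{bc}+u_{ca}$ is zero if two indices coincide, and is null by Lemma A.2 otherwise. Since
$$\sum_c(u_{ab}+u_{bc}+u_{ca})=m\,u_{ab}+r_b-r_a,$$
the vector $u_{ab}$ is null. So is $h_{ab}=(\mathbf 1+u_{ab})/2$.

If $z$ ranks $a$ above $b$, then $2h_{ab}-\delta_z$ is a profile in which every voter does so, and its winners are $f(-\delta_z)$. Thus both $f(\delta_z)$ and $f(-\delta_z)$ are closed under replacing a member by a non-member that $z$ ranks higher. Both therefore contain the committee of the top $k$ candidates of $z$. ∎

## C Proof of Theorem 4.4

The trivial rule has the monotone menu $\pi=0$. For any other rule, part 1 follows from Proposition 4.2 and Theorem 3.3. We turn to part 2.

($\Rightarrow$) Let the scores be monotone. Neutrality, consistency and continuity were checked in Appendix A. The replacement in Definition 4.1 lowers no voter's score, so the rule is weakly efficient. Promoting $a$ does not lower the score of a committee containing $a$, and does not raise the score of one omitting $a$. So the rule is candidate monotone.

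($\Leftarrow$) We may assume that $f$ is responsive, with menu $\pi$. Let the ballot $z'$ arise from $z$ by promoting $a$ over $b$. Let $S$ be a set of $k-1$ other candidates, and put
$$D=\pi_{S+a}(z')-\pi_{S+a}(z).$$
On approval ballots, every difference $s(i+1,j)-s(i,j)$ between attainable arguments has this form. On ranked ballots, so does every difference obtained by moving one position of $I$ up by one place into a vacant position, and every improvement of $I$ is a sequence of such moves. It therefore suffices to show that $D\ge0$.

By symmetry, the same promotion changes the score of $S+b$ by $-D$. By (2), after scaling and adding copies of $\mathbf 1$, there is a profile $x$ that contains $z$ and has $f(x)=\{S+a,S+b\}$. For large $n$, no other committee maximises the score at $nx-\delta_z+\delta_{z'}$.

If $D<0$, then $S+b$ is the only winner there. But $a$ belonged to a winner at $nx$ and has only been promoted. This contradicts candidate monotonicity. ∎

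## D Proofs of Lemma 5.1 and Theorem 5.2

**Proof of Lemma 5.1.** Neutrality is clear. The condition $\sigma\in F(x)$ is a finite system of weak homogeneous linear inequalities in $x$. An inequality that fails at $x$ also fails at $nx+y$ for large $n$, so $F$ is continuous. The same description shows that winning is preserved under limits of normalised profiles, the other common form of this axiom.

For consistency, let $\sigma\in F(x)\cap F(y)$ have top candidate $a$. Linearity gives $F(x)\cap F(y)\subseteq F(x+y)$. Conversely, let $\tau\in F(x+y)$ have top candidate $b$.

Since $a$ maximises $A$ at both $x$ and $y$, and $b$ maximises it at $x+y$, we have $A_a=A_b$ at both $x$ and $y$. The weights are linearly independent over $\mathbb Q$, so $a$ and $b$ occupy each position equally often in each of the two profiles. In particular, $p_a=p_b$ at both. Exchanging $a$ and $b$ in a ranking therefore preserves membership of $F(x)$, $F(y)$ and $F(x+y)$. So we may assume that $b=a$.

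Let $c$ precede $d$ in $\tau$, with $c,d\ne a$. The numbers $p_c(x)-p_d(x)$ and $p_c(y)-p_d(y)$ are both non-negative or both non-positive, because $\sigma$ wins at both profiles. Their sum is non-negative, so both are non-negative. Hence $\tau\in F(x)\cap F(y)$. ∎

**Proof of Theorem 5.2.** Extend $A$ and $p$ linearly to $\mathbb R^{\mathcal Z}$. Exchanging two candidates in positions 2 and 3 of a ballot transfers $A$-score between them without changing $p$. Exchanging them in positions 1 and 2 transfers $p$-score. Taking real combinations and adding a large multiple of $\mathbf 1$, we can prescribe the vectors $A$ and $p$ independently, each up to an additive constant, at a vector with positive entries.

Suppose that $(\pi_\sigma)$ represents $F$. By rational approximation, $\pi_\sigma$ is maximal at every positive vector where the inequalities defining $\sigma$ are strict. It is then also maximal at all limits of such vectors.

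Fix candidates $a,b,c$ and a common order for the others, and consider
$$\sigma_1=abc\cdots,\qquad \sigma_2=bac\cdots,\qquad \sigma_3=bca\cdots.$$
Throughout, give the other candidates $p$-scores that strictly decrease in that order and lie below those of $a,b,c$. Define the distinct hyperplanes $H=\{A_a=A_b\}$ and $H'=\{p_a=p_c\}$.

- On the part of $H$ where $a,b$ lead strictly in $A$ and $p_a,p_b>p_c$, both $\pi_{\sigma_1}$ and $\pi_{\sigma_2}$ are maximal.
- On the part of $H$ where $a,b$ lead strictly in $A$ and $p_b>p_c>p_a$, both $\pi_{\sigma_1}$ and $\pi_{\sigma_3}$ are maximal.
- On the part of $H'$ where $b$ alone leads in $A$, both $\pi_{\sigma_2}$ and $\pi_{\sigma_3}$ are maximal.

Each part, restricted to positive vectors, is non-empty and open in its hyperplane. So the corresponding linear functionals agree on the whole hyperplane.

The first two cases show that $\pi_{\sigma_2}-\pi_{\sigma_3}$ vanishes on $H$, and the third shows that it vanishes on $H'$. Two distinct hyperplanes span the space, so $\pi_{\sigma_2}=\pi_{\sigma_3}$. This is impossible, because some profile has $F(x)=\{\sigma_2\}$. ∎
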